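\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Prediction in polynomial errors-in-variables models\\
via random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural errors-in-variables (EIV) model with a Gaussian latent covariate
and Gaussian measurement errors is studied. Kukush and Senko proved,
separately for multivariate linear and for scalar polynomial regression, that
the ordinary least squares predictor converges a.s.\ to the best predictor of
the response. Both theorems are derived here from one observation: the model
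is a linear regression on the observed regressors, with random coefficients
that are independent of those regressors. Conditional expectation and least
squares both replace the coefficients by their mean, so the mean never has to
be computed. The proof covers vector polynomials in several variables and
needs weaker assumptions. The same observation gives a confidence region for
the response with no knowledge of the model parameters.
\end{abstract}

\section{Introduction}

In an errors-in-variables (EIV) model, a response $y$ is driven by an observed
covariate $z$ and by a latent covariate $\xi$, of which only the noisy version
$x=\xi+\delta$ is available. From an i.i.d.\ sample $(y_i,z_i,x_i)$,
$i=1,\dots,n$, and the values $z_0,x_0$ for a new subject, one wishes to
estimate the best \emph{individual} predictor and the best \emph{mean}
predictor,
\begin{equation}\label{best}
\hat y_0=\E[y_0\mid z_0,x_0],\qquad
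\hat\eta_0=\E[\eta_0\mid z_0,x_0],\qquad
\text{where }\eta_0=\E[y_0\mid z_0,\xi_0].
\end{equation}

Ordinary least squares (OLS) with $x$ in place of $\xi$ is in general
inconsistent for the regression parameters. That it is nevertheless suitable
for prediction in the Gaussian linear model is classical; see
\cite[Section~2.5.1]{CV99} and the discussion in \cite[Section~2.6]{CRSC06}.
The main result of Kukush and Senko \cite{KS20} is that the OLS predictor
converges a.s.\ to $\hat y_0$ in the multivariate linear model (their
Theorem~1) and in the scalar polynomial model (their Theorem~4). There $z$
need not be Gaussian, and the measurement errors in $y$ and $\xi$ may be
correlated. Later papers treat semiparametric prediction intervals \cite{JM24}
and prediction rates in high-dimensional Gaussian linear models \cite{DPR}. We
know of no other proof of the result of \cite{KS20}.

The proof in \cite{KS20} constructs the regression of $y$ on $(z,x)$ with an
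additive error. It finds the conditional law of the unobserved Gaussian
variables, separates the regression function from the error (by a centered
binomial expansion in the polynomial case), and establishes the properties of
that error. The limits of the slope estimators are then found from block
covariance matrices, and the intercept is treated afterwards. The two models
are handled in turn.

We avoid this construction by leaving all the noise \emph{in the coefficients}.
If $w$ is the vector of regressors used by OLS, then
\[
y=A^Tw,\qquad\text{with a random matrix $A$ independent of $w$.}
\]
By independence, the best predictor has coefficients $\E A$, and the OLS
estimator tends to $(\E ww^T)^{-1}(\E ww^T)\E A=\E A$. Neither the degree nor
the dimensions play any role.

The ingredients are standard. Regression with random coefficients is the model
of Hildreth and Houck \cite{HH68}. Splitting a Gaussian vector into a linear
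function of $x$ and a part independent of $x$ is also the starting point of
\cite{KS20}, and it underlies structural least squares \cite{KSch00}. This
splitting turns a classical error into a Berkson error; least squares based on
the first two conditional moments in Berkson models is studied in
\cite{HH00,W04}. As in \cite{KS20}, we use the strong law of large numbers
(SLLN) and the linear independence of monomials. Our contribution is the
reduction to random coefficients, which replaces the computations listed above.

Section~\ref{sec:pred} deals with point prediction; the complete proof of the
main result consists of Lemma~\ref{lem} and Theorem~\ref{main}.
Section~\ref{sec:conf} is a supplement on confidence regions, and
Section~\ref{sec:concl} contains final comments.

Vectors are columns, $\|\cdot\|$ is the Euclidean norm of a vector or a matrix,
$M>0$ means that $M$ is positive definite, and $M^+$ is the pseudo-inverse.
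A bar denotes the average over $i=1,\dots,n$. Limits are taken as
$n\to\infty$.

\section{Prediction in a multivariate polynomial EIV model}\label{sec:pred}

\subsection{Model and assumptions}

Fix a known integer $k\ge1$ and let
\begin{equation}\label{model}
y=C^Tz+p(\xi)+e+\epsilon,\qquad x=\xi+\delta .
\end{equation}
The random vectors $y,e,\epsilon$ take values in $\mathbb R^d$, the vectors
$\xi,\delta,x$ in $\mathbb R^m$, and $z$ in $\mathbb R^q$ (it may be absent).
The matrix $C$ and the polynomial map $p\colon\mathbb R^m\to\mathbb R^d$, of
total degree at most $k$, are unknown. We assume the following.
\begin{enumerate}[label={\bf(\roman*)},ref=(\roman*)]
\item\label{a1} The vector $(\xi^T,\epsilon^T,\delta^T)^T$ is Gaussian, and
this vector, $z$ and $e$ are mutually independent.
\item\label{a2} $\E\|z\|^2<\infty$ and $\E\|e\|<\infty$.
\item\label{a3} $\Sigma_z:=\Cov(z)>0$ and $\Sigma_x:=\Cov(x)>0$.
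\end{enumerate}

The linear model of \cite{KS20} is the case $k=1$, and the polynomial model is
the case $d=m=1$. In both cases the assumptions of \cite{KS20} are
\ref{a1}--\ref{a3} together with three more: the errors are centered,
$\E\|e\|^2<\infty$, and $\xi$ is independent of $(\epsilon,\delta)$.

\subsection{Regression with random coefficients}

Let $w$ be the vector formed by the coordinates of $z$ and all monomials in the
coordinates of $x$ of degree at most $k$, including the constant $1$. For
$m=1$ this is $w=(z^T,1,x,\dots,x^k)^T$.

\begin{lemma}\label{lem}
Under \ref{a1}--\ref{a3}, we have $y=A^Tw$, where $A$ is an integrable random
matrix independent of $(z,x)$.
\end{lemma}

\begin{proof}
Put $K=\Cov(\xi,x)\Sigma_x^{-1}$ and $L=\Cov(\epsilon,x)\Sigma_x^{-1}$. The pair
\begin{equation}\label{gamma}
\gamma_1:=\xi-Kx,\qquad \gamma_2:=\epsilon-Lx
\end{equation}
is jointly Gaussian with $x$ and uncorrelated with it, hence independent of it.
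By \ref{a1}, $(\gamma_1,\gamma_2,e)$ is then independent of $(z,x)$. In
\begin{equation}\label{subst}
y=C^Tz+p(Kx+\gamma_1)+Lx+\gamma_2+e,
\end{equation}
collect the monomials in $x$. This gives $y=A^Tw$, where each entry of $A$ is a
polynomial in $(\gamma_1,\gamma_2)$, plus possibly a coordinate of $e$. Such a
matrix is integrable and independent of $(z,x)$.
\end{proof}

For instance, the quadratic model $y=\beta_0+\beta_1\xi+\beta_2\xi^2+e$ becomes
\[
y=(\beta_0+\beta_1\gamma_1+\beta_2\gamma_1^2+e)\cdot1
 +K(\beta_1+2\beta_2\gamma_1)\cdot x+\beta_2K^2\cdot x^2 .
\]

\subsection{Individual prediction}

Take independent copies of the model, indexed by $i=0,1,2,\dots$. The OLS
estimator $\hat\Theta$ is any measurable minimizer of
$\sum_{i=1}^n\|y_i-B^Tw_i\|^2$ over matrices $B$. Equivalently, it solves the
normal equations
\begin{equation}\label{normal}
\overline{ww^T}\,\hat\Theta=\overline{wy^T}.
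\end{equation}
The OLS predictor is $\tilde y_0:=\hat\Theta^Tw_0$. The estimators in
\cite{KS20} are minimizers of this sum, so the next statement contains
Theorems~1 and~4 of that paper.

\begin{thm}\label{main}
Under \ref{a1}--\ref{a3}, $\tilde y_0\to\hat y_0$ a.s., and for every $\tau>0$,
\begin{equation}\label{cond}
\Prob\bigl(\|\tilde y_0-\hat y_0\|>\tau\bigm|z_0,x_0\bigr)\to0\quad\text{a.s.}
\end{equation}
\end{thm}

\begin{proof}
The matrix $M:=\E ww^T$ is finite by \ref{a1} and \ref{a2}. To see that $M>0$,
suppose that $a^Tz+Q(x)=0$ a.s.\ for a vector $a$ and a polynomial $Q$. Taking
the covariance with $z$ gives $\Sigma_za=0$, so $a=0$. Then $Q$ is the zero
polynomial, because $x$ has a positive density on $\mathbb R^m$.

Let $\Theta:=\E A$, with $A$ from Lemma~\ref{lem}. As $A$ is independent of
$(z,x)$, the matrix $wy^T=ww^TA$ is integrable, and
\[
\E[y\mid z,x]=\Theta^Tw,\qquad \E wy^T=M\Theta .
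\]
By the SLLN, a.s.\ $\overline{ww^T}$ is invertible for all large $n$, and
\eqref{normal} gives
\begin{equation}\label{limit}
\hat\Theta=\bigl(\overline{ww^T}\bigr)^{-1}\,\overline{wy^T}
\to M^{-1}M\Theta=\Theta .
\end{equation}
Hence $\tilde y_0\to\Theta^Tw_0=\hat y_0$ a.s. The indicators of the events in
\eqref{cond} therefore tend to $0$ a.s., and \eqref{cond} follows by
conditional dominated convergence.
\end{proof}

\subsection{Mean prediction}

The following consequence contains Theorems~3 and~5 of \cite{KS20}. Let
$\mu=\E x$, and let $\hat\Sigma_x$ be the sample covariance matrix of
$x_1,\dots,x_n$.

\begin{thm}\label{mean}
Assume \ref{a1}--\ref{a3}. Let $\xi$ be independent of $(\epsilon,\delta)$, and
let $\Sigma_{\epsilon\delta}:=\Cov(\epsilon,\delta)$ be known. Then
\[
\tilde\eta_0:=\tilde y_0-\Sigma_{\epsilon\delta}\hat\Sigma_x^{+}(x_0-\bar x)
\to\hat\eta_0\quad\text{a.s.},
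\]
and \eqref{cond} holds with $\tilde\eta_0,\hat\eta_0$ in place of
$\tilde y_0,\hat y_0$.
\end{thm}

\begin{proof}
Now $L=\Sigma_{\epsilon\delta}\Sigma_x^{-1}$, and by \eqref{gamma},
\[
y-\E[y\mid z,\xi]=e+\epsilon-\E(e+\epsilon)
=L(x-\mu)+\bigl(e+\gamma_2-\E(e+\gamma_2)\bigr).
\]
The last term is centered and independent of $(z,x)$. Thus
$\hat\eta_0=\hat y_0-L(x_0-\mu)$. Apply Theorem~\ref{main}, the a.s.\ limits
$\bar x\to\mu$ and $\hat\Sigma_x\to\Sigma_x>0$, and conditional dominated
convergence.
\end{proof}

\section{Confidence region for the response}\label{sec:conf}

Assume \ref{a1}--\ref{a3} and $\E\|e\|^2<\infty$, so that $A$ is square
integrable. In \eqref{subst}, the coefficients of $z$ and of the monomials of
degree $k$ are nonrandom. Hence
\[
u:=y-\Theta^Tw=(A-\Theta)^Tw
\]
is a polynomial in $x$ of degree at most $k-1$, whose coefficients are square
integrable and independent of $(z,x)$. Let $v$ be the vector of monomials in
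$x$ of degree at most $2k-2$. Every entry of $uu^T$ then has the form
\begin{equation}\label{second}
b^Tv,\qquad\text{with $b$ integrable and independent of $(z,x)$.}
\end{equation}
This is again a regression with random coefficients. In particular,
$V(x):=\E[uu^T\mid z,x]$ is a matrix polynomial with entries $(\E b)^Tv$.

We estimate $V$ by a second regression, on squared residuals; this device goes
back at least to \cite{HH68}. Put $\hat u_i=y_i-\hat\Theta^Tw_i$, and let
$\hat V$ be the matrix polynomial obtained by entrywise OLS regression of
$\hat u_i\hat u_i^T$ on $v_i$. For $t>0$ define
\[
R(t)=\bigl\{h\in\mathbb R^d:
(h-\tilde y_0)^T\hat V(x_0)^+(h-\tilde y_0)\le t\bigr\}.
\]

\begin{thm}\label{conf}
Assume \ref{a1}--\ref{a3}, $\E\|e\|^2<\infty$, and $V(x)>0$ a.s.
\begin{enumerate}[label=(\alph*)]
\item For $0<\alpha<1$,
$\liminf\Prob\bigl(y_0\in R(d/\alpha)\bigm|z_0,x_0\bigr)\ge1-\alpha$ a.s.
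\item If $k=1$ and $e=0$, then
$\Prob\bigl(y_0\in R(t)\bigm|z_0,x_0\bigr)\to\Prob(\chi^2_d\le t)$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
As in the proof of Theorem~\ref{main}, $\E vv^T>0$, and the OLS coefficients of
the entry \eqref{second} on $v$ tend to $\E b$ a.s. To pass to the residuals,
put $\Delta=\|\hat\Theta-\Theta\|$. Since $\|\hat u_i-u_i\|\le\Delta\|w_i\|$,
\[
\frac1n\sum_{i=1}^n\|v_i\|\,\|\hat u_i\hat u_i^T-u_iu_i^T\|
\le\frac{\Delta}{n}\sum_{i=1}^n\|v_i\|\,\|w_i\|^2
\bigl(2\|A_i-\Theta\|+\Delta\bigr)\to0\quad\text{a.s.}
\]
Here we used \eqref{limit} and the SLLN; the expectation of
$\|v\|\,\|w\|^2(1+\|A\|)$ is finite because $z$, $x$ and $A$ are independent.
Thus $\hat V\to V$ coefficientwise a.s., and so
\[
T_n:=(y_0-\tilde y_0)^T\hat V(x_0)^+(y_0-\tilde y_0)
\to T:=u_0^TV(x_0)^{-1}u_0\quad\text{a.s.}
\]

(a) We have $\E[T\mid z_0,x_0]=d$. By the conditional Fatou lemma and Markov's
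inequality,
\[
\liminf\Prob(T_n\le d/\alpha\mid z_0,x_0)
\ge\Prob(T<d/\alpha\mid z_0,x_0)\ge1-\alpha .
\]

(b) Here $V$ is constant, and $u_0\sim\mathcal N(0,V)$ is independent of
$(z_0,x_0)$. So $T\sim\chi_d^2$ is independent of $(z_0,x_0)$ and $T\ne t$ a.s.
Conditional dominated convergence completes the proof.
\end{proof}

\begin{remark}
For $k=1$, the matrix $\hat V$ is the residual covariance matrix, and $V>0$
whenever $e$ or $(\gamma_1^T,\gamma_2^T)^T$ has a nonsingular covariance
matrix. This recovers \cite[Theorem~2]{KS20}.
\end{remark}

\begin{remark}
For the quadratic model, \cite[Theorem~6]{KS20} proposes another interval, built
from a lower bound $K_0\le1/2$ for $K$. As printed in the arXiv version, it can
fail to cover. Let $\xi,\delta\sim\mathcal N(0,1/2)$ be independent,
$y=4\xi^2$, and $K_0=1/4$. Then $K=1/2$, $\gamma_1\sim\mathcal N(0,1/4)$, and
\[
\E[y\mid x]=x^2+1,\qquad u=4x\gamma_1+4\gamma_1^2-1,\qquad \E u^2=6 .
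\]
The squared half-length of that interval is $\alpha^{-1}$ times the positive
part of a statistic which here tends a.s.\ to
\[
\E u^2+4(K_0^{-1}-1)(x_0^2-1)=12x_0^2-6 .
\]
When $x_0^2<1/2$, the interval is eventually the single point $\tilde y_0$.
Since $y_0-\tilde y_0\to u_0\ne0$ a.s., its conditional coverage tends to $0$.
Theorem~\ref{conf} uses instead a consistent estimator of the true conditional
variance $V(x_0)=4x_0^2+2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The linear and polynomial EIV models of \cite{KS20} are regressions whose random
coefficients are independent of the observed regressors. This explains why OLS
predicts correctly although it misses the structural parameters: it estimates
the mean of the random coefficients, and the best predictor depends only on that
mean. The squared prediction error has the same structure, which yields
confidence regions in every degree.

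The argument needs the family of regressors to be closed under the substitution
in \eqref{subst}, which is why $w$ includes the monomials of lower degree. It
also needs the new subject to follow the same model as the sample. Both
limitations are pointed out in \cite{KS20}.

\end{document}
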